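# Counting the Stages of Iterative Consensus: A Parameterized Classification of Control and Bribery in Group Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterative consensus rule admits individuals to a group in stages, and each newcomer needs the support of everyone admitted in the preceding stage. Junker analyzed 23 control, bribery, and microbribery problems for this rule and for its two-stage version. We ask how much protection each additional stage provides. Taking the attacker's budget as the parameter, with positive integer prices, we classify all 23 problems for every fixed number $r\ge 2$ of stages and for the unbounded rule.

For control and microbribery, one stage is worth exactly one level of the W-hierarchy. Apart from three tractable cases at $r=2$, each problem is complete for W[$r-1$], W[$r$], or W[$r+1$]. All of them are W[P]-complete for the unbounded rule. In particular, destructive control by adding individuals is W[3]-complete for Junker's two-stage rule.

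Bribery behaves differently. With three stages, constructive bribery is polynomial-time solvable without prices and W[P]-complete with prices. From four stages on, it is NP-complete with one bribe and one target. This also repairs the known hardness proof for the unbounded rule, whose reduction produces only YES-instances.

## 1 Introduction

Consider a society that admits one cohort of members per year. The founders are the people whom nobody opposes. In each later year, an applicant joins if nobody in the most recent cohort opposes them. An objection in such a society has effects beyond its target. By keeping one applicant out of this year's cohort, it silences that applicant's own objections, and so it may let somebody else in next year. An outsider who wants to influence the membership has to plan through all these reversals.

This is an instance of *Group Identification*, where a set of individuals uses its members' opinions about each other to select a *socially qualified* subset. The procedure goes back to Kasher and Rubinstein [15]. Junker [14] observed that their description has several readings. One of them, $f^{\mathrm{2IC}}$, ends after two cohorts. Another, $f^{\mathrm{IC}}$, continues for as long as somebody joins. He found that several attacks are easy for the first rule and hard for the second, while many others are NP-complete for both.

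We consider the rules in between, which stop after $r$ stages, and ask what each further stage costs the attacker.

### 1.1 Related work

Yang and Dimitrov [16] began the complexity analysis of control in Group Identification. Destructive objectives, bribery, microbribery, and prices were added in [5, 9, 10]. Parameterized results for other social rules appear in [5, 17]. The work closest to ours is Junker's thesis [14]. Its parameterized results for iterative consensus are W[2]-hardness statements, without matching upper bounds.

Few natural problems are known to be complete for levels above W[2]. Examples come from supply chains [6], inclusion dependencies in databases [3], and binary constraint satisfaction under structural parameters [4]. Göttlicher, Hofmann, and Niederbudde [13] recently proved that Power Dominating Set with $r$ rounds is W[$2r$]-complete. The idea that a round limit interpolates between W[2] and W[P] is therefore already in their work. Their process is monotone and yields the even levels. In ours, every stage acts as a negation, and both parities occur.

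Our upper bounds use the logical description of the W-hierarchy by Downey, Fellows, and Regan [8] and by Flum and Grohe [11]. Hardness of choosing a single ballot in a multi-round procedure is known from single transferable vote [2].

### 1.2 Our contributions

Table 1 shows the classification. Its rows cover all problems that [14] considers for iterative consensus. The abbreviations are explained in Section 3.

| Problem | $r=2$ | $r=3$ | fixed $r\ge4$ | $r=\infty$ |
|---|---|---|---|---|
| CGCAI | W[2] | W[3] | W[$r$] | W[P] |
| DGCAI, EGCAI, GCAI | W[3] | W[4] | W[$r+1$] | W[P] |
| CGCDI | P† | W[2] | W[$r-1$] | W[P] |
| DGCDI, GCDI | W[2] | W[3] | W[$r$] | W[P] |
| CGMB | P† | W[2] | W[$r-1$] | W[P] |
| priced CGMB | FPT | W[2] | W[$r-1$] | W[P] |
| DGMB, EGMB, GMB, priced or not | W[2] | W[3] | W[$r$] | W[P] |
| CGB | P† | P | NP-c | NP-c |
| priced CGB | P† | W[P] | NP-c | NP-c |
| DGB, priced or not | P† | P† | P† | P† |
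| EGB, GB | P† | NP-c | NP-c | NP-c |
| priced EGB, priced GB | W[2] | NP-c | NP-c | NP-c |

*Table 1: Complexity with $r$ stages, parameterized by the budget $\ell$. A W-class stands for completeness. "NP-c" means NP-complete already for $\ell=1$. Entries marked † are from [14], whose argument for DGB works for every $r$. For the W[2] entries on control and bribery at $r=2$, hardness was also shown in [14].*

One construction gives all lower bounds for control and microbribery. It makes the rule evaluate a circuit at one layer per stage, and it keeps this schedule even when the attacker may change arbitrary opinions.

For bribery, we show that from three stages on, one unanimously supported individual can get everyone admitted who qualifies themselves. This invalidates the reductions for Theorem 14 and Corollary 12 of [14]. Both statements are nevertheless true, and we prove them with budget one.

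### 1.3 Organisation

Sections 2 and 3 contain the definitions. Section 4 treats control and microbribery, and Section 5 treats bribery. Section 6 concludes.

## 2 Basic definitions and notation

We refer to [12] for parameterized complexity. Hardness for a W-class is always under fpt-reductions.

### 2.1 Known results

A formula is *$t$-normalized* if it consists of $t$ alternating levels of conjunctions and disjunctions above its literals, with a conjunction on top. *Weighted satisfiability* asks for a satisfying assignment with exactly $k$ true variables, where $k$ is the parameter. We use the following results.

- **(R1)** For fixed $t\ge2$, weighted satisfiability of $t$-normalized formulas is W[$t$]-complete. This remains true if all literals are positive for even $t$, and if all are negative for odd $t$ [7, 12].
- **(R2)** Weighted satisfiability of monotone circuits is W[P]-complete. A problem is in W[P] if an fpt-algorithm decides it with $g(k)\log n$ nondeterministic bits, for a computable $g$ and input size $n$ [1, 12].
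- **(R3)** A $\Sigma_{t,u}$-sentence is a prenex first-order sentence with $t$ alternating quantifier blocks, the first existential and all others of length at most $u$. For fixed $t$ and $u$, deciding whether a finite relational structure satisfies such a sentence is in W[$t$], parameterized by the length of the sentence. The vocabulary may be part of the input [11, 12].
- **(R4)** In Set Splitting, we are given a nonempty family $\mathcal F$ of nonempty subsets of a set $X$. We ask for a set $S\subseteq X$ such that every $F\in\mathcal F$ meets both $S$ and $X\setminus S$. This problem is NP-complete [18, problem SP4].

### 2.2 NOR networks

A *NOR network* of depth $t$ has layers $L_0,\dots,L_t$. Layer $L_0$ consists of variables and is partitioned into classes $X_1,\dots,X_k$, where $k\ge1$. For $i\ge1$, layer $L_i$ consists of gates with inputs in $L_{i-1}$. A gate is true if and only if none of its inputs is true. Layer $L_t$ contains a single gate $o$, whose inputs are all of $L_{t-1}$.

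A *selection* sets exactly one variable of each class to true. NOR Selection asks whether some selection makes $o$ true. The parameter is $k$.

**Lemma 1.** *NOR Selection is W[$t$]-hard for every fixed depth $t\ge2$. If the depth is part of the input, it is W[P]-hard, even when $t\ge k+5$.*

*Proof.* Take a formula from (R1) with at least $k$ variables. Replace every connective by NOR and every literal by its variable. By induction on $i$, a node in layer $i$ computes the original subformula if $t-i$ is even, and its negation otherwise. Hence $o$ computes the formula.

Now replace each variable $x$ by $(x,1),\dots,(x,k)$, all of which feed the gates that $x$ fed. Put $(x,j)$ into $X_j$. A selection corresponds to a nonempty set of at most $k$ original variables. For even $t$ the formula is monotone, so we are done.

For odd $t\ge3$, we must also forbid selecting both $(x,i)$ and $(x,j)$ for $i\ne j$. Negate these two variables in layer 1 and take the NOR of the negations in layer 2. This gate computes their conjunction. Pass its value through $t-3$ one-input gates, an even number, and feed the result into $o$.

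Finally, inserting one-input gates turns a monotone circuit into one with alternating layers, a conjunction on top, and even depth $t\ge k+5$. We discard gates that do not lead to the output. The construction for even $t$ then applies, and (R2) gives the second claim. ∎

## 3 Social rules and problem definitions

A *profile* over a set $N$ of individuals is a function $\varphi:N\times N\to\{-1,1\}$. If $\varphi(b,a)=1$, then $b$ *qualifies* $a$. Otherwise $b$ *objects to* $a$. We write $O(a)$ for the set of objectors of $a$.

For a set $T\subseteq N$ of participants, the first stage is
$$Q_1=\{a\in T: O(a)\cap T=\emptyset\}.$$
We call its members *unanimous*. If $Q_i=\emptyset$, then $Q_{i+1}=\emptyset$. Otherwise,
$$Q_{i+1}=\{a\in T\setminus(Q_1\cup\dots\cup Q_i): a\notin O(a)\text{ and }O(a)\cap Q_i=\emptyset\}.$$

The **$r$-stage iterative consensus rule** is $f^r(T,\varphi)=Q_1\cup\dots\cup Q_r$, and $f^\infty$ is the union of all stages. Thus $f^2=f^{\mathrm{2IC}}$ and $f^\infty=f^{\mathrm{IC}}$. Our indices are one higher than those in [14].

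An attacker is given $N$, $\varphi$, disjoint target sets $A^+$ and $A^-$, and a budget $\ell\ge1$. An attack is *successful* if afterwards all of $A^+$ and none of $A^-$ is socially qualified. There are four kinds of attack.

- **Group Control by Adding Individuals (GCAI).** Only a given set $T\supseteq A^+\cup A^-$ participates initially. The attacker adds at most $\ell$ individuals from $N\setminus T$.
- **Group Control by Deleting Individuals (GCDI).** The attacker deletes at most $\ell$ individuals outside $A^+\cup A^-$.
- **Group Microbribery (GMB).** The attacker flips at most $\ell$ entries of $\varphi$.
- **Group Bribery (GB).** The attacker chooses at most $\ell$ individuals and rewrites their opinions arbitrarily.

In the *priced* versions of GMB and GB, each entry or individual has a positive integer price, and $\ell$ bounds the total price.

The prefix C (constructive) means $A^-=\emptyset$, and D (destructive) means $A^+=\emptyset$. The prefix E (exact) means that every initial participant is a target. It is not used for deletion. Without a prefix, the objective is called *general*.

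Unlike [14], we do not require each nonempty target set to contain somebody whose initial status is wrong. This affects only instances with two nonempty target sets. All algorithms first test whether doing nothing is successful.

## 4 Group control and microbribery

Let $\delta=0$ for adding individuals, and let $\delta=1$ for deleting individuals and for microbribery. The *level* of a problem under $f^r$ is
$$t=\begin{cases}r-\delta&\text{for the constructive objective,}\\ r+1-\delta&\text{for all other objectives.}\end{cases}$$
We show that every problem of level $t\ge2$ is W[$t$]-complete.

### 4.1 Upper bounds

Writing out the definition of the rule costs one quantifier alternation per stage, which is too much. Once the attack has been guessed, however, the first $1+\delta$ stages can be described without quantifiers.

**Theorem 1.** *Fix $r\ge2$. Every control or microbribery problem of level $t\ge2$ under $f^r$, priced or not, is in W[$t$].*

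*Proof.* We construct a structure with universe $N$ and a sentence as in (R3). The leading existential block guesses the attack as $\ell$ individuals or $\ell$ pairs, with repetitions allowed.

The structure contains the objection relation, the sets given in the instance, and one relation for each price up to $\ell$. Further relations are introduced below, all computable in polynomial time. Call a property *explicit* if it has a quantifier-free definition that may use the guessed elements and whose size depends only on $\ell$. Legality of the attack, participation, and the objection relation after the attack are explicit. In this proof, $O$ refers to the original profile.

Define $P_1,P_2,\dots$ like the stages after the attack, but without the clause that stops the process at an empty stage. If $P_1,\dots,P_s$ are nonempty, then $Q_i=P_i$ for all $i\le s+1$. We first show that membership in $P_1,\dots,P_{1+\delta}$ is explicit.

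*Case 1.1: A set $U$ is added.* A participant is in $P_1$ if and only if they have no objector in $T$ and none in $U$. We store the first condition as a unary relation. The second involves only guessed elements.

*Case 1.2: A set $U$ is deleted.* Let $C=\{b:O(b)\subseteq U\}$, so that $P_1=C\setminus U$. We have $b\in C$ if and only if $|O(b)|=|O(b)\cap U|$. This is explicit once unary relations record $\min(|O(b)|,\ell+1)$.

The members of $C$ have at most $2^\ell$ different objector sets. We store the relation $O(b)=O(b')$, guess further individuals $v_1,\dots,v_{2^\ell}$, and impose the side condition
$$\forall b\,\Big(b\in C\rightarrow\bigvee_j O(b)=O(v_j)\Big).$$
Let $m(v,y)=|\{b\in O(y):O(b)=O(v)\}|$, and let binary relations record $\min(m(v,y),\ell+1)$. Then $|O(y)\cap C|$ is the sum of $m(v_j,y)$ over those $j$ with $v_j\in C$ and $O(v_j)\neq O(v_i)$ for all $i<j$.

Now $y$ has an objector in $P_1$ if and only if
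$$|O(y)\cap C|>|O(y)\cap C\cap U|.$$
The right side counts guessed elements and is at most $\ell$, so the truncated values decide the comparison. Hence $P_2$ is explicit.

*Case 1.3: Entries are flipped.* Let $Z$ be the set of at most $2\ell$ individuals in the flipped pairs, and let $C$ be the original unanimous set. Unary relations record $C$ and the numbers $|O(y)|$ and $|O(y)\cap C|$, truncated at $2\ell+1$.

Individuals outside $Z$ keep their opinions. Thus $y$ has an objector outside $Z$ if and only if $|O(y)|>|O(y)\cap Z|$. The members of $Z$ can be tested one by one, so $P_1$ is explicit. Moreover, $P_1\setminus Z=C\setminus Z$. Thus $y$ has an objector in $P_1\setminus Z$ if and only if $|O(y)\cap C|>|O(y)\cap C\cap Z|$. Hence $P_2$ is explicit.

In all three cases, we define the later stages by
$$\pi_{i+1}(y)=\mathrm{part}(y)\wedge\neg\mathrm{obj}(y,y)\wedge\bigwedge_{j\le i}\neg\pi_j(y)\wedge\forall b\,\big(\mathrm{obj}(b,y)\to\neg\pi_i(b)\big).$$
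Here $\pi_i$ defines $P_i$, and $\mathrm{part}$ and $\mathrm{obj}$ describe participation and objections after the attack. By induction, for $i\ge1+\delta$ the formula $\pi_i$ is equivalent to a $\Pi_{i-1-\delta}$-formula whose number of quantifiers depends only on $i$.

We also guess individuals $w_1,\dots,w_r$. The attack is successful if and only if these can be chosen so that, for some $s\in\{0,\dots,r\}$:

1. $\pi_i(w_i)$ holds for all $i\le s$;
2. every $y\in A^+$ satisfies $\pi_1(y)\vee\dots\vee\pi_s(y)$;
3. no $y\in A^-$ satisfies this disjunction;
4. $s=r$, or no $y$ satisfies $\pi_{s+1}(y)$.

Together with legality and the side condition, this is a $\Pi_{r-\delta}$-formula. For a constructive objective, conditions 3 and 4 can be omitted, since condition 1 already makes all of $P_1\cup\dots\cup P_s$ socially qualified. What remains is $\Pi_{r-1-\delta}$, where $r-1-\delta=t-1\ge1$.

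Either way, we obtain a $\Sigma_{t,u}$-sentence. Its length depends only on $\ell$ and $r$, and $u$ depends only on $r$. ∎

### 4.2 Constructive, destructive, and general objectives

An individual joins when no objector belongs to the preceding stage, which is how a NOR gate behaves. We need to ensure that each gate is evaluated only at its intended stage, whatever the attacker does.

**Theorem 2.** *Fix $r\ge2$. Every constructive, destructive, or general control or microbribery problem of level $t\ge2$ under $f^r$ is W[$t$]-hard, even without prices.*

*Proof.* The general objective includes the destructive one, so two objectives remain. Take a NOR network of depth $t$ with $k$ classes, and set $\ell=k$. Assign *stage* 1 to the variables and stage $i+\delta$ to the gates of $L_i$. We add *check gates* as follows.

- **Constructive objective.** For each $j$, add a gate $h_j$ of stage $1+\delta$ with inputs $X_j$, and a gate $h'_j$ of stage $2+\delta$ with input $h_j$. The target gates are $o$ and all $h'_j$.
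- **Destructive objective.** Remove $o$. For each $j$, add a gate $h_j$ of stage 2 with inputs $X_j$. The target gates are those of $L_{t-1}$ and all $h_j$.

Finally, add *clocks* $c_2,\dots,c_{r+1}$, where $c_i$ is a gate of stage $i$ without inputs.

All target gates have a stage between 2 and $r$. The inputs of a gate of stage $i\ge2$ have stage $i-1$. Gates of stage 1 occur only for adding, and their inputs are variables.

We create the following individuals:

- one individual for each variable;
- $2k+1$ *copies* of each gate;
- $k+1$ private *holders* for each copy of stage at least 3;
- if $\delta=1$, one *guard* $\hat x$ for each variable $x$.

A variable *represents* itself, and a copy represents its gate. The only objections are these:

- Every representative of an input of a gate $g$ objects to every copy of $g$.
- Every copy of $c_i$ objects to all other copies whose stage is neither 1 nor $i+1$. This includes the other copies of $c_i$.
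- Every holder objects to its copy.
- Every guard objects to its variable.

The target set consists of all copies of target gates. For adding, everyone except the variables participates initially. The construction takes polynomial time.

To *activate* a variable $x$ means to add $x$, to delete $\hat x$, or to flip $\varphi(\hat x,x)$, according to the kind of attack.

Consider any attack with at most $k$ operations. Call a copy *touched* if it is deleted, or if an opinion about it or about one of its holders is flipped. Each operation touches at most one copy, so every gate has at least $k+1$ untouched copies. We establish three facts.

*Fact 2.1: The stages $Q_1,\dots,Q_{r+1}$ are nonempty, and the following hold.*

*(a) For $i\le r+2$, every copy in $Q_i$ has stage 1 or $i$.*

*(b) For $2\le i\le r+1$, an untouched copy of a gate of stage $i$ is in $Q_i$ if and only if $Q_{i-1}$ contains no representative of an input of that gate.*

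We use induction on $i$. There are more than $k$ holders, and none has an objector initially, so $Q_1\neq\emptyset$. A copy of stage at least 2 has at least $2k$ objectors among the copies of $c_{r+1}$. At most $k$ of these objections disappear, which proves (a) for $i=1$.

For (a) with $i=2$, let $y$ be a copy of stage at least 3. Among its $k+1$ holders there is one that is not deleted, has received no objection, and still objects to $y$. This holder is in $Q_1$, so $y\notin Q_2$.

For (a) with $i\ge3$, statement (b) for $i-1$ puts at least $k+1$ copies of $c_{i-1}$ into $Q_{i-1}$. Let $y\notin Q_{i-1}$ be a copy whose stage is neither 1 nor $i$. All these clock copies initially object to $y$, and at least one objection survives. So $y\notin Q_i$.

For (b), let $y$ be an untouched copy of stage $i$. It qualifies itself, it has not joined earlier by (a), and $Q_{i-1}\ne\emptyset$. Its objectors are the original ones that participate. It has holders only if $i\ge3$, and its surviving holders are in $Q_1$, hence not in $Q_{i-1}$. Its clock objectors are copies of clocks $c_j$ with $j\ne i-1$, and these are not in $Q_{i-1}$ by (a). Only representatives of inputs remain, which proves (b). Applying (b) to $c_i$ gives $Q_i\ne\emptyset$.

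*Fact 2.2: A successful attack activates one variable of each class and does nothing else.*

Suppose that no variable of $X_j$ is activated. Then each of these variables is absent or still has the objection of its guard, so none is in $Q_1$. Hence the untouched copies of $h_j$ join at the stage of $h_j$. This follows from (b) if that stage is 2, and from the definition of $Q_1$ if it is 1.

A destructive attack has now failed. In the constructive case, (b) keeps the untouched copies of $h'_j$ out of their own stage, and (a) keeps them out of the others. This attack has failed as well. Thus every class takes one operation, and the budget is exhausted.

*Fact 2.3: Suppose that the attack consists of activating a selection $S$. Then all copies of a gate join at the gate's stage if the gate is true under $S$, and none of them joins at that stage otherwise.*

No copy is touched, and the variables in $Q_1$ are those of $S$. A copy of stage 1 is in $Q_1$ exactly when none of its inputs was added. For the later stages, the claim follows from (b) by induction.

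Under every selection, all $h_j$ are false and all $h'_j$ are true. We can now prove the equivalence.

($\Rightarrow$) Suppose that $S$ makes $o$ true, and activate $S$. Constructive target gates are true, and destructive target gates are false. By Facts 2.3 and 2.1(a), their copies have the required status.

($\Leftarrow$) By Fact 2.2, a successful attack activates a selection. By Facts 2.3 and 2.1(a), this selection makes $o$ true in the constructive case, and makes all inputs of $o$ false in the destructive case. In both cases it solves the network. ∎

The holders take the place of a clock for the first stage. Such a clock would not work, because one flip could delay one of its copies to the second stage, where that copy would block all gates of the third.

**Corollary 1.** *Under $f^\infty$, all constructive, destructive, and general control and microbribery problems, priced or not, are W[P]-complete.*

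*Proof.* For membership, guess at most $\ell$ operations and evaluate the rule.

For hardness, take a network of depth $t\ge k+5$. Choose $r$ so that the problem has level $t$, and apply the construction above. It remains polynomial, and $r\ge k+4$.

Consider any attack within the budget. By Fact 2.1(a), $Q_{r+2}$ contains no copy of stage at least 2. Every other participant has at most $k+1$ participating objectors. But a member of $Q_{r+2}$ was refused at stages $2,\dots,r+1$, and so has an objector in each of the disjoint sets $Q_1,\dots,Q_r$. Hence $Q_{r+2}=\emptyset$.

Since $Q_{r+1}$ contains no target, $f^\infty$ and $f^r$ agree on the targets. ∎

### 4.3 Exact objective

For an exact objective, the final status of an individual must not depend on which solution the attacker chooses. We achieve this by admitting the false gates after they have done their work.

**Corollary 2.** *For fixed $r\ge2$, EGCAI under $f^r$ is W[$r+1$]-complete, and EGMB, priced or not, is W[$r$]-complete. Under $f^\infty$, these problems are W[P]-complete.*

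*Proof.* Membership follows as before. For hardness, we modify the destructive instance from Theorem 2.

- For adding, use the check gates $h_j$ and $h'_j$ of the constructive instance instead.
- If $r\in\{2,4\}$, let the variables (for adding) or the guards (for microbribery) object to themselves.
- Call a copy *pardoned* if its gate belongs to the given network and has a stage in $\{2,\dots,r-1\}$. If $r\ge3$, remove all objections of copies of $c_{r-1}$ to pardoned copies.

Let $A^-$ contain the copies of $c_{r+1}$ and of the gates in $L_{t-1}$. For microbribery, it also contains the copies of all $h_j$ and all guards who object to themselves. All other initial participants form $A^+$.

The proof of Fact 2.1 needs the removed objections only for (a) with $i=r$. So that fact remains true, except that pardoned copies may also lie in $Q_r$. Facts 2.2 and 2.3 remain true as well. Indeed, a guard keeps its variable out of $Q_1$ whether or not the guard is socially qualified. For adding, variables now feed only gates of stage 1, for which only their participation matters.

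($\Leftarrow$) The copies of check gates and of gates in $L_{t-1}$ are not pardoned. Hence a successful attack yields a solution as in Theorem 2.

($\Rightarrow$) Activate a solution. No member of $A^-$ joins in the first $r$ stages. The holders and the guards who qualify themselves join at stage 1, and for microbribery so do the activated variables. The copies of true gates of stage at most $r$ join at their stages. Two groups remain.

The first consists of the copies of false gates of stage 1 (for adding) or the variables that were not activated (for microbribery). Their participating objectors are added variables or guards, respectively. If $r\in\{2,4\}$, these objectors never join, and the group joins at stage 2. Otherwise the objectors are in $Q_1$, and the group joins at stage 3. In both cases, it joins by stage $r$ and not at stage $r-1$.

The second group consists of the pardoned copies of false gates, and exists only if $r\ge3$. By what we have just shown, $Q_{r-1}$ contains only copies of stage $r-1$. None of them objects to a pardoned copy. So the second group joins at stage $r$.

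For $f^\infty$, choose $r$ as in Corollary 1 and move the copies of $c_{r+1}$ to $A^+$. The argument given there again shows $Q_{r+2}=\emptyset$. ∎

### 4.4 The remaining two-stage case

Three problems have level 1, namely CGCDI, CGMB, and priced CGMB under $f^2$. The first two are in P and the third is NP-complete [14, Theorems 12, 21, and 23].

**Theorem 3.** *Priced CGMB under $f^2$ is fixed-parameter tractable with respect to $\ell$.*

*Proof.* Assume $A^+\ne\emptyset$. A profile is successful exactly when its unanimous set $K$ is nonempty and every $a\in A^+$ is qualified by all of $K\cup\{a\}$.

Try every individual $u$ as a member of $K$. Remove all objections to $u$ and all self-objections in $A^+$, paying their prices. Start with $E=\emptyset$. While some currently unanimous $b\notin E$ objects to some $a\in A^+$, branch into two cases. Either remove this objection, or put $b$ into $E$, meaning that $b\notin K$.

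Each member of $E$ will need a new objector. Thus every branching step accounts for a separate flip, and the search tree can be cut off at depth $\ell$. Every solution with $u\in K$ is consistent with some leaf at which the loop has ended.

At such a leaf, let $C$ be the current unanimous set. All of $C\setminus E$ qualifies $A^+$. We look for a set $M\subseteq N\times(C\setminus\{u\})$ of new objections within the remaining budget. Writing $H$ for the set of its second components, we require that

- $E\subseteq H$, and
- every $(c,b)\in M$ with $b\in A^+$ satisfies $c\ne b$ and $c\notin C\setminus H$.

Such an $M$ gives a successful profile with unanimous set $C\setminus H$. Conversely, a solution consistent with the leaf gives such an $M$ by choosing one objector for each member of $C\setminus K$. Viewed as a digraph, this $M$ has at most $\ell$ arcs and in-degree at most one.

We enumerate all digraphs of this kind without isolated vertices, allowing loops. We also enumerate prices for their arcs, within the remaining budget, and an injection of $E$ into their heads. The number of these patterns depends only on $\ell$.

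For each pattern, we seek a map $\eta$ from its vertices to $N$. It must send the designated heads to their members of $E$, and all heads into $C\setminus\{u\}$. Each arc $(v,w)$ must go to a pair of the prescribed price. If $\eta(w)\in A^+$, we further require that $\eta(v)\ne\eta(w)$, and that $v$ is a head or $\eta(v)\notin C$. The image of any such map is a valid $M$, even if the map is not injective.

All these constraints concern single vertices or arcs, and each component of the pattern has at most one cycle. After trying all images of one vertex on that cycle, dynamic programming over a forest decides the component in polynomial time. ∎

## 5 Group bribery

A bribed individual chooses among exponentially many opinions, so the approach of Theorem 1 no longer applies directly. Destructive bribery is nevertheless easy for every $r$: the cheapest individual can empty $Q_1$ by objecting to everyone [14, Theorem 17]. For the other objectives, the number of stages matters.

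### 5.1 One bribe

**Observation 1.** *Let $3\le r\le\infty$, and let $u$ be unanimous. Bribing $u$ alone suffices to make everyone who qualifies themselves socially qualified under $f^r$.*

*Proof.* Let $R$ be the set of individuals who qualify themselves, and let $C=\{a:O(a)\subseteq\{u\}\}$. Then $u\in C\subseteq R$. If $C=R$, let $u$ qualify everyone. Otherwise, let $u$ object exactly to $C\setminus\{u\}$. This gives $Q_1=\{u\}$, $Q_2=R\setminus C\ne\emptyset$, and $Q_3=C\setminus\{u\}$. ∎

In the instances constructed for [14, Theorem 14], everyone qualifies themselves and somebody is unanimous. They are therefore all YES-instances. The proof there overlooks that unanimous individuals can be postponed to a later stage. The same holds for [14, Corollary 12], where a second bribe makes the only destructive target object to themselves. The next two theorems restore both results.

**Theorem 4.** *For $3\le r\le\infty$, EGB and GB under $f^r$ are NP-complete, even for $\ell=1$.*

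*Proof.* Membership in NP is clear. Given a Set Splitting instance $(X,\mathcal F)$, let $N_{\mathcal F}=\{a_F:F\in\mathcal F\}$ and $N=X\cup N_{\mathcal F}\cup\{d,z\}$. The only objections are these:

- $z$ objects to everyone else;
- $x\in X$ objects to $a_F$ if $x\in F$;
- every $a_F$ objects to $d$.

Set $A^+=X\cup\{d\}$, $A^-=N_{\mathcal F}\cup\{z\}$, and $\ell=1$.

($\Rightarrow$) If $S$ splits $\mathcal F$, bribe $z$ to qualify exactly $S$. Then $Q_1=S$, $Q_2=\{d\}\cup(X\setminus S)$, and $Q_3=\emptyset$.

($\Leftarrow$) If $z$ is not bribed, then $Q_1\subseteq\{z\}$, and the attack fails. So in a successful attack $z$ is bribed, and $S=Q_1$ is a nonempty subset of $X$. Every $F$ meets $S$, since otherwise $a_F\in Q_2$. Hence $Q_2=\{d\}\cup(X\setminus S)$. Every $F$ also meets $X\setminus S$, since otherwise $a_F\in Q_3$. ∎

**Theorem 5.** *For $4\le r\le\infty$, CGB under $f^r$ is NP-complete, even for $\ell=|A^+|=1$.*

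*Proof.* We again reduce from Set Splitting. Let $N=X\cup N_{\mathcal F}\cup\{c,p,q,z\}$, with the following objections:

- $z$ objects to everyone else, and everyone else objects to $z$;
- $x\in X$ objects to $a_F$ if $x\in F$;
- $c$ and all of $N_{\mathcal F}$ object to $p$;
- everyone except $p$ and $q$ objects to $q$.

Set $A^+=\{q\}$ and $\ell=1$.

($\Rightarrow$) If $S$ splits $\mathcal F$, bribe $z$ to qualify exactly $\{c\}\cup S$. The first four stages are $\{c\}\cup S$, $X\setminus S$, $\{p\}$, and $\{q\}$.

($\Leftarrow$) Unless $z$ is bribed, nobody is unanimous. So $z$ is bribed. Then $z$ never joins, and $Q_1$ is a nonempty subset of $\{c\}\cup X$. The individual $q$ can join only directly after a stage $Q_i=\{p\}$.

If $c\notin Q_1$, then $c$ and $p$ both lie in $Q_2$, and no such stage exists. Hence $Q_1=\{c\}\cup S$ for some $S\subseteq X$, and
$$Q_2=(X\setminus S)\cup\{a_F:F\cap S=\emptyset\}.$$
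In particular $i\ge3$. If $i\ge4$, then $Q_{i-1}$ is a nonempty subset of $N_{\mathcal F}$ and blocks $p$. So $Q_3=\{p\}$.

As $p$ joins, $Q_2$ contains no $a_F$, so every $F$ meets $S$. As no $a_F$ is in $Q_3$, every $F$ meets $X\setminus S$. ∎

### 5.2 Constructive bribery with three stages

With three stages, the best opinions for a given set of bribed individuals can be found by the propagation method familiar from Horn formulas.

**Lemma 2.** *Given a constructive instance and a set $B\subseteq N$, one can decide in polynomial time whether rewriting the opinions of $B$ can be successful under $f^3$.*

*Proof.* Assume $B\ne\emptyset$. Write $O'(a)=O(a)\setminus B$ and $C=\{a:O'(a)=\emptyset\}$. We first dispose of three cases, in this order.

- If some $a\in A^+$ lies in $O'(a)$, the answer is no.
- If $A^+\subseteq C$, let $B$ qualify everyone. The answer is yes.
- If $B\cap C\ne\emptyset$, let $B$ qualify everyone and apply Observation 1 to a member of $B\cap C$. The answer is yes.

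Now assume that none of them applies. For $S\subseteq C$, define
$$\Gamma(S)=\{b\in N\setminus S: b\notin O'(b)\text{ and }O'(b)\cap S=\emptyset\}.$$
Call $S$ *safe* if there is no $a\in A^+$ for which $O'(a)$ meets both $S$ and $\Gamma(S)$. We claim that the answer is yes if and only if there is a safe $S$ with $S\ne\emptyset$ and $\Gamma(S)\ne\emptyset$.

($\Rightarrow$) Take a successful profile and let $S=Q_1$. This is a nonempty subset of $C$, so it avoids $B$. Therefore $\Gamma(S)\setminus B\subseteq Q_2\subseteq\Gamma(S)$. Since $A^+\not\subseteq C$, we have $Q_2\ne\emptyset$. If $a\in A^+$ and $O'(a)$ meets $S$, then $a$ must be in $Q_3$. So $O'(a)$ avoids $Q_2$, and hence $\Gamma(S)$.

($\Leftarrow$) Let every member of $B$ object exactly to $C\setminus S$. Then $Q_1=S$ and $Q_2=\Gamma(S)\supseteq C\setminus S$. A target $a\notin Q_1\cup Q_2$ is outside $C$, so its objector set is $O'(a)$. This set meets $S$. By safety it avoids $Q_2$, so $a\in Q_3$.

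To find $S$, try every $w\notin O'(w)$ as a member of $\Gamma(S)$. Start with $S=C\setminus(\{w\}\cup O'(w))$. While some $a\in A^+$ violates safety, remove $O'(a)$ from $S$. Each step shrinks $S$, and $w\in\Gamma(S)$ holds throughout.

Every safe set $S^*$ with $w\in\Gamma(S^*)$ is contained in $S$ initially, and it stays contained. Indeed, $S^*\subseteq S$ implies $\Gamma(S)\subseteq\Gamma(S^*)$. So if $a$ violates the safety of $S$, then $O'(a)$ meets $\Gamma(S^*)$ and must avoid $S^*$. The answer is thus yes exactly when the final $S$ is nonempty for some $w$. ∎

**Theorem 6.** *Unpriced CGB under $f^3$ can be solved in polynomial time.*

*Proof.* For $u\in N$, let $B_u=O(u)\cup\{a\in A^+:a\in O(a)\}$. A successful attack makes some $u$ unanimous and therefore bribes all of $B_u$.

If $|B_u|<\ell$ for some $u$, let $B_u$ qualify everyone and bribe $u$ as in Observation 1. This attack is successful. Otherwise, the bribed set must equal some $B_u$ of size $\ell$. We test each of these sets with Lemma 2. ∎

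With prices, the additional bribe may be unaffordable. The propagation in Lemma 2 can then be made to evaluate a circuit of any depth, although the rule has only three stages.

**Theorem 7.** *Priced CGB under $f^3$ is W[P]-complete with respect to $\ell$.*

*Proof.* For membership, guess at most $\ell$ individuals, check their total price, and apply Lemma 2.

For hardness, take a monotone circuit with variable set $X$, node set $V\supseteq X$, and output gate $o$, together with a weight $k$. We may assume that $k<|X|$ and that every gate has an input. We form a list of *implications* $(v,W)$:

- for each disjunction $v$, one with $W$ the set of its inputs;
- for each conjunction $v$ and each of its inputs $w$, one with $W=\{w\}$;
- for each $v\ne o$, one with $W=\{o\}$.

A set $S\subseteq V$ *respects* $(v,W)$ if $v\notin S$ or $W\cap S\ne\emptyset$. The true nodes of a satisfying assignment respect all implications. Conversely, let $S\ne\emptyset$ respect all of them. Then $o\in S$, and by induction along the circuit, all of $S$ is true under the assignment $S\cap X$.

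The individuals are the nodes in $V$, an individual $z$, a guard $\hat x$ for each variable $x$, and two individuals $a_\iota,b_\iota$ for each implication $\iota$. The only objections are these:

- $z$ objects to everyone else, and $\hat x$ objects to $x$;
- all nodes object to $z$ and to all guards;
- for $\iota=(v,W)$, the members of $W$ object to $b_\iota$, and both $v$ and $b_\iota$ object to $a_\iota$.

Let $A^+$ consist of all $a_\iota$, and set $\ell=k+1$. The guards and $z$ have price 1. Everyone else has price $\ell+1$.

($\Rightarrow$) Let $S$ be the set of true nodes under a satisfying assignment of weight $k$. Bribe $z$ to qualify exactly $S$, and bribe the guards of the true variables to qualify everyone. Then $Q_1=S$ and $Q_2\supseteq V\setminus S\ne\emptyset$.

Consider $\iota=(v,W)$. If $v\notin S$, then $a_\iota\in Q_2$. Otherwise $W$ meets $S$, so neither $v$ nor $b_\iota$ is in $Q_2$, and $a_\iota\in Q_3$.

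($\Leftarrow$) Somebody must become unanimous, so the attacker bribes $z$ and at most $k$ guards. Everyone outside $V$ keeps an objector. Hence $S=Q_1$ is a nonempty subset of $V$ with $|S\cap X|\le k$.

If $S$ violated an implication $\iota=(v,W)$, we would have $v\in Q_1$ and $b_\iota\in Q_2$. Then $a_\iota$ would miss all three stages. So $S$ respects all implications, and $S\cap X$ satisfies the circuit. By monotonicity, it extends to a satisfying assignment of weight $k$. ∎

### 5.3 Priced bribery with two stages

**Theorem 8.** *Priced EGB and priced GB under $f^2$ are W[2]-complete with respect to $\ell$.*

*Proof.* Hardness is [14, Corollary 13]. For membership, we may assume $A^+\ne\emptyset$. We show that the new opinions can be given a standard form.

Let $G$ be the set of individuals outside $A^-$ who originally qualify all of $A^+$. For a bribed set $B$ and a subset $B_1\subseteq B\setminus A^-$, put
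$$H=B_1\cup(G\setminus B),\qquad C=\{a:O(a)\subseteq B\}.$$
In the *standard profile*, each member of $B_1$ qualifies exactly $H\cup A^+$. Each $b\in B\setminus B_1$ qualifies exactly $H\cup(A^+\cap\{b\})$.

Suppose that bribing $B$ gives a successful profile $\varphi'$ with unanimous set $K$. Choose $B_1=B\cap K$. The members of $K$ lie outside $A^-$ and qualify all of $A^+$ in $\varphi'$, so $\emptyset\ne K\subseteq H\cap C$.

The unanimous set of the standard profile contains $H\cap C$ and is contained in $C$. Every qualification that the standard profile gives to somebody outside $H$ is also present in $\varphi'$. Hence nobody outside $H$ is unanimous, and the unanimous set equals $H\cap C$.

The standard profile is successful. Each member of $A^+$ is qualified by themselves and by all of $H$. In $\varphi'$, each member of $A^-$ has a self-objection or an objector in $K$. This objection persists, because in the standard profile all bribed individuals object to all of $A^-$.

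We now follow the proof of Theorem 1. Guess $B=\{x_1,\dots,x_\ell\}$, and encode $B_1=\{x_j:x_j=x'_j\}$ by $\ell$ further guessed elements. With $G$ stored as a relation, the standard profile and its unanimous set are explicit. We add the universal side condition that this set equals $H\cap C$.

An individual $y$ then has an objector in the first stage exactly when it has one in $B_1$ or
$$|O(y)\cap G\cap C|>|O(y)\cap G\cap C\cap B|.$$
This is explicit by the method of Case 1.2, with $U=B$ and with $m$ counting only members of $G$. Both stages are therefore explicit, and conditions 1–4 give a $\Sigma_{2,u}$-sentence for a constant $u$. ∎

## 6 Conclusion

### 6.1 The effect of a stage

Under control and microbribery, the level of a problem is determined by three things. Each stage adds one level, destructive targets add one more, and adding individuals is one level harder than deleting them or flipping opinions. Prices change none of these completeness results.

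Bribery has two thresholds instead. A single bribe becomes NP-hard at three stages for exact and general objectives, and at four stages for the constructive objective. For constructive bribery with three stages, prices make the difference between polynomial time and W[P]-completeness.

### 6.2 Future work

Our destructive instances have many targets, so the combined parameter $\ell+|A^+|+|A^-|$ may give lower levels. The number of stages could also be treated as a parameter instead of a constant. Finally, Junker suggests replacing consensus by majority. The proof of Theorem 1 does not extend to that rule, since it relies on counting objectors only up to a function of the budget.
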